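# Ordering of Subdomains in Subspace Correction Methods for Elliptic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the order of the subdomains affects multiplicative Schwarz minimization of the Rayleigh quotient, started from a positive vector and carried out in exact arithmetic. We construct a five-point problem on a strip with $J$ subdomains and a spectral gap independent of $J$, and count the sweeps needed to get below the second eigenvalue. Uniformly in the meshsize, this number is $\Theta(\log J)$ if subdomains of one color are solved together. It is $J^{\ln 2+o(1)}$, with high probability, for a random order. It is at least $cJ$ if the red and then the black subdomains are solved one at a time, even with a coarse grid correction that does not resolve the gap. For the one-level method on rectangles with bounded potentials we also prove a general upper bound, which shows how to avoid the slowdown.

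## 1.1 Introduction

The multiplicative Schwarz method can be applied to an eigenvalue problem without linearization, by minimizing the Rayleigh quotient $F$ over one subdomain at a time. Chan and Sharapov [CS96] (see also [CS02]) stated that this method converges from every positive initial vector, and that with a coarse grid its asymptotic rate is independent of the number of subdomains. They also suggested multicoloring as a source of parallelism. For a linear problem, solving the subdomains of one color together or one by one gives identical iterates. For an eigenvalue problem they interact through the value of $F$. We ask whether this interaction can change the complexity of the method.

The method goes back to Kaschiev [Kas88] and Malyasov [Mal92]. Lui [Lui96] proved convergence of a two-subdomain variant under the condition

$$F(u^0)<\lambda_2. \tag{1.1}$$

The same condition underlies the sharp theory of preconditioned inverse iteration [KN03], and was recently replaced there by an angle condition [AKSV24]. Global convergence without a rate is known for cyclic coordinate descent with small steps [LLW19]. Positivity gives global convergence of the Noda iteration [JLL15], which needs solves on the whole domain. None of these results bounds the number of Schwarz sweeps needed to reach (1.1). Two phenomena are related to ours: the effect of ordering on coordinate descent for convex quadratics [SY21], and the delay of gradient descent by a chain of saddle points [DJL17].

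In this work we show that the interaction can change this number exponentially (Theorems 3 and 4). Call a step of the first sweep a *record* if the lowest Dirichlet eigenvalue of its subdomain is smaller than those of all earlier steps. A record can square the norm of the unnormalized iterate while changing it in one subdomain only. After $R$ records, the relative weight of the region that carries the lowest eigenvector can thus be $\exp(-2^R)$, and about $2^R$ sweeps are needed to restore it. A random order has about $\ln J$ records, which explains the exponent $\ln2$.

Conversely, for the one-level method on our class of model problems, boundedly many records imply that $O(\log J)$ sweeps reach any fixed accuracy (Theorem 2). It is therefore enough to use boundedly many colors, or to begin with the subdomain that has the smallest local eigenvalue.

## 1.2 Subspace correction from a positive initial approximation

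Consider $Au=\lambda Mu$, with vectors indexed by mesh nodes, and let $F(u)=u^TAu/u^TMu$.

**Assumption 1** *$A$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. $M$ is diagonal and positive definite.*

We write $(u,v)=u^TMv$, $\|u\|^2=(u,u)$ and $A_\sigma=A-\sigma M$. The lowest eigenvector is $\varphi>0$, with $\|\varphi\|=1$. An *edge* is a pair of distinct nodes with $A_{xy}\ne0$.

The subdomains $\Omega_1,\dots,\Omega_J$ are proper subsets of the nodes, and every edge meets at most $N$ of them. The overlap is $\delta>0$: every node lies in some $\Omega_i$ at distance at least $\delta$ from all nodes outside $\Omega_i$. Let $V_i$ consist of the vectors supported in $\Omega_i$. Put $\mu_i=\min_{V_i}F$, with normalized minimizer $g_i\ge0$, and $\mu_*=\min_i\mu_i$.

**Algorithm 1**

> for $k=1,2,\dots$
> &emsp; set $u=u^{k-1}$
> &emsp; for each $i$, in a fixed order, replace $u$ by the minimizer of $F$ on $u+V_i$
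> &emsp; set $u^k=u$

Normalization would only rescale the iterates, and we do not apply it. Consider one step from $u>0$ to $u'=u+v$, and put $\rho=F(u)$, $\rho'=F(u')$ and

$$b_i(u)=-g_i^TA_{\mu_i}u=\sum_{x\in\Omega_i,\ y\notin\Omega_i}|A_{xy}|\,g_i(x)u(y).$$

We have $b_i(u)>0$, since otherwise $g_i$ would be a nonnegative eigenvector of the whole problem with a zero entry. So the minimum of $F$ on $\operatorname{span}(u)+V_i$ is below $\mu_i$ and is attained on $u+V_i$. Thus $\rho'<\mu_i$, and $u'$ is determined by $A_{\rho'}u'=0$ on $\Omega_i$. This gives

$$(\rho-\rho')\|u\|^2=v^TA_{\rho'}v\ge(\mu_i-\rho')\|v\|^2, \tag{1.2}$$

$$(\mu_i-\rho')(g_i,u')=b_i(u')=b_i(u). \tag{1.3}$$

The block of $A_{\rho'}$ on $\Omega_i$ is a Stieltjes matrix, so its inverse is nonnegative. Hence

$$z\le u\ \text{ and }\ A_{\rho'}z\le0\quad\Longrightarrow\quad z\le u'. \tag{1.4}$$

In particular, an inequality $u^0\ge\beta\varphi$ passes to all iterates.

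Our upper bounds rest on an analogue of the gap-free estimate for the power method [KW92]. Set

$$e_k=F(u^k)-\lambda_1,\qquad m=\mu_*-\lambda_1,\qquad \Gamma=\frac{2N}{\delta^2}\max_x\frac1{M_{xx}}\sum_y|A_{xy}|\,|x-y|^2 .$$

**Theorem 1** *Let Assumption 1 hold, let $u^0\ge\beta\varphi$ with $\beta>0$, and let $F(u^0)<\mu_*$. If $e_k>0$, then*

$$k\,e_k\le2\Gamma\ln\frac{3N\|u^0\|}{\beta}+m+N\Gamma\Big(1+\frac\Gamma m\Big)\ln\frac{m^2}{e_k(m-e_0)} .$$

The condition $F<\mu_*$ always holds after one sweep. The proof compares a lower and an upper bound for $\|u^k\|$. We begin with the upper one.

**Lemma 1** *Let consecutive steps on distinct subdomains take $u$ to $\hat u$. Suppose that $F(u)<\nu\le\mu_i$ for each of these subdomains. Then for every $\eta>0$*

$$2\ln\frac{\|\hat u\|}{\|u\|}\le\eta+N\Big(1+\frac1\eta\Big)\ln\frac{\nu-F(\hat u)}{\nu-F(u)} .$$

*Proof.* Scale so that $\|u\|=1$. Let $u_t$, $v_t$, $\rho_t$ be the iterates, corrections and quotients, and put $Z_t=\eta+N\sum_{s\le t}\|v_s\|^2$. By finite overlap and the Cauchy–Schwarz inequality, $\|u_t\|^2\le(1+1/\eta)Z_t$. By (1.2),

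$$\frac{\|v_t\|^2}{\|u_{t-1}\|^2}\le\frac{\rho_{t-1}-\rho_t}{\nu-\rho_t}\le\ln\frac{\nu-\rho_t}{\nu-\rho_{t-1}}=:a_t .$$

So $Z_t\le Z_{t-1}\exp(N(1+1/\eta)a_t)$. Multiplying these inequalities gives the claim. ∎

*Proof of Theorem 1.* Number the subdomains in the order of the sweep, and put $K=A_{\lambda_1}$. Let $G_i\ge0$ be the inverse of the block of $K$ on $\Omega_i$, extended by zero. The matrices $E_i=I-G_iK$ are nonnegative, fix $\varphi$ and annihilate $V_i$. So $E_J\cdots E_1$ is diagonally similar to a stochastic matrix and has a nonzero left fixed vector $\ell_J\ge0$.

Define $\ell_{i-1}=E_i^T\ell_i\ge0$ and $\zeta_i=G_i\ell_i\ge0$. Then

$$\ell_0=\ell_J,\qquad \zeta_i\in V_i,\qquad \ell_i-\ell_{i-1}=K\zeta_i,\qquad \ell_{i-1}^TV_i=0 .$$

Hence $\sum\zeta_i$ is a nonnegative multiple of $\varphi$. It is not zero, for otherwise $\ell_0$ would annihilate every $V_i$. Scale so that $\sum\zeta_i=\varphi$, and put $\Lambda=\ell_0^T\varphi>0$.

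For any decomposition $u=\sum v_i$ with $v_i\in V_i$, these relations give

$$\ell_0^Tu=-\sum_j\zeta_j^TK\sum_{i>j}v_i ,$$

with tail sums as in the Xu–Zikatanov identity [XZ02]. The choice $v_i=\zeta_i$, together with $K\varphi=0$, yields $2\Lambda=\sum\zeta_j^TK\zeta_j\ge m/N$.

Now let $u>0$. Put $\chi_i=\min\{1,\operatorname{dist}(\cdot,\text{nodes outside }\Omega_i)/\delta\}$, $\psi_0=0$ and $\psi_j=\max_{i\le j}\chi_i$. Take $v_i=(\psi_i-\psi_{i-1})u$, so that the tail sums are $(1-\psi_j)u$. We use the ground state representation

$$u^TKu=\sum_{\rm edges}|A_{xy}|\varphi_x\varphi_y(w_x-w_y)^2,\qquad w=u/\varphi,$$

and the following inequality, valid for $0\le\psi\le1$:

$$(\psi_xw_x-\psi_yw_y)^2\le2(w_x-w_y)^2+2(\psi_x-\psi_y)^2w_xw_y .$$

The $\psi_j$ are $1/\delta$-Lipschitz, and only edges meeting $\Omega_j$ enter the $j$-th term. The Cauchy–Schwarz inequality therefore gives

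$$(\ell_0^Tu)^2\le\Lambda\,\big(4N\,u^TKu+\Gamma\|u\|^2\big).$$

For $u=\varphi$ this says that $\Lambda\le\Gamma$, so $e_k<m\le2N\Gamma$. For $u=u^k$ it then gives $\ell_0^Tu^k\le3N\sqrt{\Lambda\Gamma}\,\|u^k\|$.

Next we use a logarithmic transformation, in the spirit of [DV75]. Put $f(u)=\varphi\ln(u/\varphi)$. After a step on $\Omega_i$, with $w=u'/\varphi$ and $x\in\Omega_i$,

$$(Kf(u'))_x=\sum_{y\ne x}|A_{xy}|\varphi_y\ln\frac{w_x}{w_y}\ge\frac{(Ku')_x}{w_x}=(\rho'-\lambda_1)M_{xx}\varphi_x .$$

Since $f(u')-f(u)\in V_i$, it follows that

$$\ell_i^Tf(u')\ge\ell_{i-1}^Tf(u)+(\rho'-\lambda_1)(\zeta_i,\varphi).$$

Sum over $k$ sweeps and apply Jensen's inequality with the weights $\ell_0\varphi/\Lambda$:

$$\sum_{j=1}^ke_j\le\Lambda\ln\frac{\ell_0^Tu^k}{\beta\Lambda}\le\Lambda\ln\frac{3N\|u^k\|}{\beta}+\frac\Lambda2\ln\frac\Gamma\Lambda\le\Gamma\ln\frac{3N\|u^k\|}\beta . \tag{1.5}$$

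The last step uses $\Lambda\ln(\Gamma/\Lambda)\le\Gamma-\Lambda$ and $\|u^k\|\ge\beta$.

Finally, Lemma 1 with $\nu=\mu_*$ and $\eta=e_{j-1}/\Gamma$ gives

$$2\Gamma\ln\frac{\|u^j\|}{\|u^{j-1}\|}\le e_{j-1}+N\Gamma(m+\Gamma)\int_{e_j}^{e_{j-1}}\frac{ds}{s(m-s)} .$$

Insert the sum of these inequalities into twice (1.5), and absorb the terms $e_1,\dots,e_{k-1}$ on the left. Since $e_0<m$ and $e_j\ge e_k$, the theorem follows. ∎

## 1.3 Records and multicoloring

Theorem 1 leaves out the first sweep, which is where the order matters. We study it for the following class.

**Model problem.** The operator is $-\Delta+p$ with $0\le p\le\bar p$ and Dirichlet conditions, on a rectangle $\Omega$ with integer corners. We use the five-point scheme with $1/h$ an even integer, so that $A=A^\circ+h^2\operatorname{diag}(p)$ and $M=h^2I$. The $J\ge2$ subdomains are distinct open proper subrectangles with integer corners, sides at most $4$, and overlap $\delta\ge1/2$. The initial approximation is

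$$u^0=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)\}.$$

In this section $c,C>0$ depend only on $\bar p$, and $X\asymp Y$ means $cY\le X\le CY$. The quantities $N$, $\Gamma$, $\mu_i$ and $F(u^0)$ are at most $C$, and $\|u^0\|^2\le16J$.

A *color* is a family of disjoint subdomains, no two of which are joined by an edge. The *multicolor method* is Algorithm 1 applied to the unions of the colors. The local eigenvalue of a color is the smallest $\mu_i$ of its members.

**Theorem 2** *For the model problem, suppose that the first sweep of Algorithm 1 or of the multicolor method has $R$ records, counting the first step. Then, for $0<\epsilon\le1/2$, we have $F(u^k)<\lambda_1+\epsilon$ whenever*

$$k\ge\frac C\epsilon\Big((2N+2)^R\ln J+\ln\frac1\epsilon\Big).$$

Note that $R$ is at most the number of colors, and that $R=1$ if the sweep begins with a subdomain attaining $\mu_*$.

**Lemma 2** *For the model problem, $u^0\ge c\varphi$, $m\ge c$ and $b_i(u^0)\ge c$. Every step, on a subdomain or color with local eigenvalue $\mu$, satisfies*

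$$\mu-\rho'\ge c/\|u'\|,\qquad \|u'\|\le C\|u\|^2 . \tag{1.6}$$

*Proof.* Let $Q\subset\Omega$ be a rectangle with integer corners, and let $g_Q$ be its normalized lowest eigenvector. Write $\Delta_Q$ for the discrete Dirichlet Laplacian. Since $-Cg_Q\le\Delta_Qg_Q\le\bar p\,g_Q$, positivity of the heat semigroup gives

$$e^{-\bar pt}e^{t\Delta_Q}g_Q\le g_Q\le e^{Ct}e^{t\Delta_Q}g_Q .$$

On an interval of length $l\ge1$, the $j$-th discrete eigenvalue is at least $4j^2/l^2$ and exceeds the first by at least $c(j^2-1)/l^2$. Expanding in sines at $t=1$ and applying the Cauchy–Schwarz inequality, we get $g_Q\le C\min\{1,\operatorname{dist}(\cdot,\partial Q)\}\le Cu^0$. The case $Q=\Omega$ gives $u^0\ge c\varphi$, so all iterates have norm at least $c$.

Suppose that the sides of $Q$ are at most $6$, and let $s_Q$ be the lowest product of sines on $Q$. Since $|\sin j\xi|\le j|\sin\xi|$, the heat kernel at a fixed large time is comparable to $s_Q(x)s_Q(y)$. Hence $g_Q\asymp s_Q$.

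Enlarge $\Omega_i$ by $1$ in every direction within $\Omega$, and let $(\tilde\mu,\tilde g)$ be the lowest eigenpair of the enlarged rectangle. Some side of $\Omega_i$ is interior to $\Omega$. It is crossed by at least $c/h$ edges on which $g_i(x)\ge ch$ and $\tilde g(y)\ge c$. Thus

$$(\mu_i-\tilde\mu)(g_i,\tilde g)=b_i(\tilde g)\ge c .$$

It follows that $\mu_i-\lambda_1\ge\mu_i-\tilde\mu\ge c$ and $b_i(u^0)\ge c$.

Consider a step on $\Omega_i$, or on a color containing it. If $\rho'<\tilde\mu$, then $\mu_i-\rho'\ge c$. Otherwise all quotients so far are at least $\tilde\mu$. Since $A_{\tilde\mu}\tilde g\le0$, (1.4) gives $u'\ge c\tilde g$, and then (1.3) gives $(\mu_i-\rho')\|u'\|\ge c$. This proves the first part of (1.6).

By (1.2), we now have $\|v\|^2\le C\|u\|^2\|u'\|$. Either $\|u'\|\le2\|u\|$ or $\|v\|\ge\|u'\|/2$, and in both cases the second part follows. ∎

*Proof of Theorem 2.* Put $L(u)=\ln(C_1\|u\|)$, with $C_1$ so large that $L\ge1$ on all iterates and the next two statements hold. By (1.6), a record at most doubles $L$. By (1.6) and Lemma 1 with $\eta=1$, the steps between a record and the next one (or the end of the sweep) multiply $L$ by at most $N+1$.

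So the maximum $L_{\max}$ of $L$ over the first sweep is at most $C(2N+2)^R\ln J$. At the last record, (1.6) gives $\mu_*-F(u^1)\ge c\exp(-L_{\max})$. Theorem 1, started from $u^1$, shows that $e_k<\epsilon$ for

$$k\ge C\epsilon^{-1}\big(L_{\max}+\ln(1/\epsilon)\big). \tag{1.7}$$

This proves the theorem. ∎

## 1.4 Dependence on the ordering

Consider the model problem with

$$\Omega=(0,2J+2)\times(0,1),\qquad \Omega_i=(2i-2,2i+2)\times(0,1).$$

Here $N=2$, and the odd and even subdomains form two colors. Call $\Omega_i$ a *trap* if $J/2\le i<J$ and $i\equiv1\pmod{2\lceil\ln J\rceil}$.

Fix a small $a>0$ and an integer $d$ such that $\gamma:=\pi^2/d^2\le a/16$. Let $p=4a-q(x_1)$, where

$$q=a\ \text{ in the }\textit{well }\{x_1\le d\},\qquad q=a(3+i/J)\ \text{ in each trap }\Omega_i,\qquad q=0\ \text{ elsewhere}.$$

From now on constants may depend on $a$ and $d$, but not on $h$ or $J$. We assume that $h$ is small and $J$ is large, independently of each other. Let

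$$k_*=\inf\{k:F(u^k)<\lambda_2\}.$$

**Theorem 3** *For this problem $\lambda_2-\lambda_1\ge\gamma$, and the following hold.*

*(a) For the multicolor method, with the odd color first, $c\ln J\le k_*\le C\ln J$.*

*(b) Let the order in Algorithm 1 be a uniformly random permutation, drawn once. For every $\theta>0$, with probability tending to $1$ as $J\to\infty$, uniformly in $h$,*

$$J^{\ln2-\theta}\le k_*\le J^{\ln2+\theta}.$$

*(c) For Algorithm 1 with the order $1,3,5,\dots,2,4,6,\dots$, we have $k_*\ge cJ$.*

For a linear problem, the methods in (a) and (c) coincide. By Theorem 2, the cyclic order in (c) needs only $O(\ln J)$ sweeps if it is started at the last trap. We prove (a) and (b) here, and (c) in Section 1.5.

**Spectrum.** A constant shift of $p$ does not affect the iterates, so we compute with $p=-q$. Let $\lambda^\perp$ be the lowest eigenvalue of the discrete operator $-\partial_2^2$ on $(0,1)$. Let $\mu^\circ<10.5$ be that of the discrete Laplacian on a $4\times1$ rectangle. Then

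$$\mu_i=\mu^\circ-a(3+i/J)\le\mu^\circ-3.5a\ \text{ for traps},\qquad \mu_i\ge\mu^\circ-3a\ \text{ otherwise}. \tag{1.8}$$

For a neighbor of a trap, $q\le4a$ is supported in half of the subdomain, so perturbation theory gives $\mu_i\ge\mu^\circ-2a-O(a^2)$. The remaining cases are immediate. For small $a$, the second eigenvalue of each subdomain exceeds the first by at least $c$. Also $F(u^0)\ge11$, because the transverse hat function has quotient $12+O(h^2)$.

Enclose the traps in disjoint $x_1$-intervals $I$ of length $64$. For a grid function $f(x_1)$, with discrete norms and derivative,

$$\max_If^2\le\tfrac1{32}\|f\|_I^2+128\|f'\|_I^2 .$$

For $a\le2^{-11}$, the potential of a trap therefore contributes at least $-\frac a2\|f\|_I^2-\|f'\|_I^2$ to the energy.

Now delete the edges between $x_1=d$ and $x_1=d+h$, which can only lower the energy. The spectrum of the right part lies above $\lambda^\perp-a/2$. The first two eigenvalues of the left part are $\lambda^\perp-a+\gamma/4+O(h)$ and $\lambda^\perp-a+9\gamma/4+O(h)$. On the other hand, sines supported in the well give

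$$\lambda_1\le\lambda^\perp-a+\gamma,\qquad \lambda_2\le\lambda^\perp-a+4\gamma\le\lambda^\perp-3a/4 .$$

Hence $\lambda_2-\lambda_1\ge\gamma$, and

$$F(u)<\lambda_2\quad\Longrightarrow\quad\|u\|_{\rm well}^2>\tfrac12\|u\|^2 . \tag{1.9}$$

**Local estimates.** Put $|u|^2=u^TA^\circ u$, and let $|u|_j^2$ be the contribution of the edges in the closed cell $2j\le x_1\le2j+2$. By the transverse Poincaré inequality, $|u|_j$ also controls the $L^2$ norm on that cell. For iterates, $|u|\asymp\|u\|$.

Once $\rho'$ is fixed, a step on $\Omega_i$ is a linear map. It changes only the cells $i-1$ and $i$. Testing its equation with $v$ gives

$$|v|\le\frac C{\mu_i-\rho'}\max\{|u|_{i-1},|u|_i\}. \tag{1.10}$$

Suppose that neither $\Omega_i$ nor its neighbors have been visited, so that $u=u^0$ on both cells. Write $v=\tau g_i+v^\perp$ with $(v^\perp,g_i)=0$, and call $\tau$ the *height* of the step. The local spectral gap gives $|v^\perp|\le C$. By (1.3),

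$$(\mu_i-\rho')\big(\tau+(g_i,u^0)\big)=b_i(u^0)\asymp1 .$$

Substituting this into (1.2), we find $(\rho-\rho')\|u\|^2=b_i(u^0)\tau+O(1)$. So, when $\rho\ge\mu_i$,

$$\tau\ge c(\rho-\mu_i)\|u\|^2-C. \tag{1.11}$$

The next lemma iterates this inequality. Fix $T\le J$. Call one of the first $T$ steps *isolated* if no neighbor of its subdomain is visited during these steps. Let $w_t$ be $u^0$ plus the corrections of the nonisolated steps up to time $t$.

**Lemma 3** *Fix $B\ge1$ and $r_0\ge1$ with $2^{r_0-2}\ge B+2$. Suppose that during the first $T$ steps:*

- *the first step is not on a trap;*
- *all records, and all steps up to the $r_0$-th record on a trap, are isolated;*
- *$|w_t|\le J^B$.*

*Then the height of the $r$-th record on a trap satisfies*

$$\tau_r\ge J^{2^{r-2}},\qquad \tau_r\ge c\|u\|^2/J,$$

*where $u$ is the iterate before that step.*

*Proof.* Let $u$ be the iterate at time $t$, let $\nu$ be the current record value, and let $\bar\tau$ be the largest height of a record so far. Records are isolated, so their subdomains are not changed again up to time $T$. Hence $\|u\|\ge\bar\tau$.

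The vector $u-w_t$ is a sum of corrections on mutually uncoupled subdomains with $\mu_i\ge\nu$. So $(u-w_t)^TA_\nu(u-w_t)\ge0$. Expanding, we obtain

$$\nu-F(u)\le C|w_t|/\bar\tau\qquad\text{if }|w_t|\le\bar\tau. \tag{1.12}$$

By (1.11), the first step has height at least $cJ$. Up to the $r_0$-th record on a trap we have $w_t=u^0$, so $|w_t|\le C\sqrt J$. Before the first trap, (1.12) thus gives $\nu-F(u)\le CJ^{-1/2}$. Then (1.8) and (1.11) give $\tau_1\ge c\|u\|^2\ge cJ^2$.

Every later record is on a trap and lowers $\nu$ by at least $a/J$. By induction, the right side of (1.12) is at most $CJ^{-3/2}$ before the $r_0$-th such record, and at most $CJ^{-2}$ after it. So at each later record $\rho-\mu_i\ge a/(2J)$, and (1.11) gives

$$\tau_{r+1}\ge c_2\|u\|^2/J\ge c_2\tau_r^2/J$$

with a fixed $c_2\le1$. The numbers $c_2\tau_r/J$ start above $\sqrt J$ and are at least squared each time. This closes the induction. ∎

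We also need to know that the well recovers slowly. Put

$$y_j(u)=h\sum_{x_2}u(2j,x_2)\sin\pi x_2 .$$

Then $|y_j(u)|\le C|u|_j$, and only a step on $\Omega_j$ changes $y_j$.

**Lemma 4** *Consider Algorithm 1 or the multicolor method. Suppose that a sweep visits no $D$ consecutive subdomains at strictly increasing or strictly decreasing times. Define, at two arbitrary moments of the first sweep,*

- *$X=\max_{j\le J/3}|u|_j$, taken after a trap has been visited;*
- *$Y^2=\sum y_j(u)^2$, summed over the subdomains visited so far.*

*Then $k_*\ge cD^{-1}\min\{J,\ln(Y/X)\}$.*

*Proof.* After a step on $\Omega_j$, the transverse sine coefficient $\bar u(x_1)\ge0$ of the iterate satisfies, on $(2j-2,2j+2)$,

$$-\partial_1^2\bar u=(\rho'-\lambda^\perp+q)\bar u\ge-4a\bar u .$$

The discrete maximum principle gives $y_j\ge c(y_{j-1}+y_{j+1})$. Between two visits to $\Omega_j$, each neighbor is visited once. So $y_j$ loses at most a constant factor per sweep, and $\|u^k\|\ge c^kY$ for $k\ge1$.

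Once a trap has been visited, (1.8) shows that $\mu_j-\rho'\ge a/2$ for $j<J/2$. Apply (1.10) backwards through one sweep. The resulting chains consist of distinct adjacent subdomains, so they are monotone and have length less than $D$. Consequently $\|u^k\|_{\rm well}\le C^{Dk}X$ for $Dk\le J/4$. Now use (1.9). ∎

*Proof of Theorem 3(a).* The upper bound is Theorem 2 with $R\le2$ and $\epsilon=\gamma$. The odd step has $\rho'<\mu_*$, so after it $X\le C$ by (1.10). It also gives $y_j\ge c$ for every odd $j$, so $Y\ge c\sqrt J$. Lemma 4 with $D=3$ gives the lower bound. ∎

*Proof of Theorem 3(b).* Fix a small $\theta>0$. Put $t_1=\lfloor J^{\theta/3}\rfloor$, $T=\lfloor J^{1-\theta}\rfloor$ and $D=\lceil\ln J\rceil$. Each of the following events has probability tending to $1$.

1. *The first step is not on a trap, but one of the first $D^2$ steps is.* Indeed, the traps form a fraction $\asymp1/\ln J$ of the subdomains.

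2. *With ties broken by index, the first $t$ steps contain $(1+o(1))\ln t$ records, for $t=D^2,t_1,T,J$.* The record indicators are independent with means $1/t$ [Ren62], so Chebyshev's inequality applies. From the first trap on, ties play no role.

3. *The first $t_1$ steps, and all records up to time $T$, are isolated.* The first assertion fails with probability $O(t_1T/J)$. For the second, condition on the times of all traps, which determine the records among them. Each neighbor of a trap then falls in the first $T$ steps with probability at most $2J^{-\theta}$. The expected number of records on traps is at most $1+\ln J$.

4. *No $\lceil2/\theta\rceil$ consecutive subdomains are all visited by time $T$.* The failure probability is at most $J(T/J)^{2/\theta}\le1/J$.

5. *No $D$ consecutive subdomains are visited in monotone order.* The failure probability is at most $2J/D!$.

Assume all five events. After the first trap, every step that is not a record has $\mu_i-\rho'\ge a/J$. By (1.10), it multiplies the energy norms on its two cells by at most $CJ$, relative to their maximum. Different runs of consecutive visited subdomains occupy different cells. Events 3 and 4 therefore give a number $B=B(\theta)$ with the following properties: $|w_t|\le J^B$ for $t\le T$, and each step between $t_1$ and $T$ that is not a record has $|v|\le J^B$. By events 1 and 2, more than $r_0$ records on traps occur before $t_1$. So Lemma 3 applies.

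For $t\le t_1$, the proof of Theorem 2 gives

$$L\le C\,6^{(\theta/3+o(1))\ln J}\ln J\le J^\theta. \tag{1.13}$$

For the lower bound, take $X$ at time $t_1$, so that $\ln X\le J^\theta+C$. By time $T$ there have been $r=(1-\theta+o(1))\ln J$ records on traps. Taking $Y$ at that time, we get $Y\ge c\tau_r$, and hence $\ln Y\ge J^{\ln2-\theta}$. Lemma 4 gives $k_*\ge J^{\ln2-2\theta}$.

For the upper bound, note that $\|u\|\ge J^{B+2}$ between times $t_1$ and $T$. In this period the steps between two records therefore at most double the norm, while each record at most doubles $L$. With (1.13), this gives $L\le J^{\ln2+\theta+o(1)}$ up to time $T$.

Only $(\theta+o(1))\ln J$ records remain. As in the proof of Theorem 2, the rest of the sweep multiplies this bound by at most $3\cdot6^{(\theta+o(1))\ln J}$. Hence $L_{\max}\le J^{\ln2+3\theta}$, and (1.7) gives $k_*\le CJ^{\ln2+3\theta}$. Since $\theta$ was arbitrary, (b) follows. ∎

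## 1.5 Coarse grid correction

Let $V_0$ be the space of linear elements on the triangulation of the strip with meshsize $H=1/2$ and parallel diagonals. As in [CS96], the two-level method minimizes $F$ on $u+V_0$ after each loop over the subdomains.

**Theorem 4** *For the problem and the order of Theorem 3(c), we have $k_*\ge cJ$ with or without this coarse grid correction.*

*Proof.* The coarse stiffness and mass matrices of the Laplacian are $\operatorname{tridiag}(-1,4,-1)$ and, in the limit $h\to0$, $H^2\operatorname{tridiag}(\frac1{12},\frac12,\frac1{12})$. So $F\ge12-4a-o(1)\ge11$ on $V_0$. After the first loop we have $F<\mu_*<10.5$. All later steps are thus well defined, whatever the signs of the iterate.

The matrix of $A_{\rho'}$ on $V_0$ is tridiagonal, with spectrum in $[c,C]$. By the Neumann series, the entries of its inverse decay exponentially away from the diagonal (cf. [DMS84]). So, for a small fixed $\alpha>0$, a coarse step increases

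$$W(u)=\Big(\sum_je^{-2\alpha j}|u|_j^2\Big)^{1/2}$$

by at most a constant factor. By (1.10), the same holds for the odd or even half of a loop, provided that $\mu_j-\rho'\ge c$ throughout that half.

Apply Lemma 3 to the odd half of the first loop. All its steps are isolated, and every trap is a record. Let $\Omega_i$ be the last trap, so that $\mu_i=\mu_*$, and let $\tau$ be its height. Then $\tau\ge e^J$, and the iterate before that step has norm at most $C\sqrt{J\tau}$. The remaining odd corrections are bounded. So the odd half ends with

$$u=\tau g_i+w,\qquad |w|\le\tau^{2/3}.$$

The even subdomains are not traps, so their steps have $\mu_j-\rho'\ge a/2$. Those before $\Omega_{i-1}$ fix $g_i$, and together they increase $|w|$ by at most a constant factor. Let $s$ be the lowest product of sines on $\Omega_{i-1}$. Since $s^TA_{\mu_*}g_i=-b_i(s)\le-c$, there is a small fixed $\xi>0$ with $F(g_i+\xi s)\le\mu_*-c$. As $|w|/\tau\to0$, the step on $\Omega_{i-1}$ ends with $F\le\mu_*-c/2$.

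The even steps do not change $y_i$. At the end of the first loop we therefore have

$$F(u)\le\mu_*-c,\qquad \|u\|\ge c\tau,\qquad W(u)\le C\big(\tau e^{-\alpha J/2}+\tau^{2/3}\big).$$

Every later half loop or coarse step $u\mapsto u'$ increases $W$ by at most a constant factor. Its total correction lies in a space on which $F\ge\mu_*$, so

$$0\le(u'-u)^TA_{\mu_*}(u'-u)\le-c\|u\|^2+C\|u'\|\big(\|u\|+\|u'\|\big).$$

This implies $\|u'\|\ge c\|u\|$. Hence

$$\frac{\|u^k\|_{\rm well}}{\|u^k\|}\le C^k\big(e^{-\alpha J/2}+e^{-J/3}\big),$$

and (1.9) gives $k_*\ge cJ$. ∎

Theorem 4 does not contradict the asymptotic statement of [CS96]. It shows that the time before the asymptotic regime begins can grow linearly with the number of subdomains. Some restriction on the coarse space is necessary for this, since a single coarse step gives (1.1) whenever $\min_{V_0}F<\lambda_2$. Our upper bounds concern the one-level method only, because their proof uses positivity, which a coarse correction need not preserve.

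## References

[AKSV24] Alimisis F., Kressner D., Shao N., and Vandereycken B. (2024) A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665.

[CS96] Chan T. and Sharapov I. (1996) Subspace correction multilevel methods for elliptic eigenvalue problems. CAM Report 96-34, UCLA.

[CS02] Chan T. and Sharapov I. (2002) Subspace correction multi-level methods for elliptic eigenvalue problems. *Numer. Linear Algebra Appl.* 9: 1–20.

[DJL17] Du S., Jin C., Lee J., Jordan M., Póczos B., and Singh A. (2017) Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems 30*.

[DMS84] Demko S., Moss W., and Smith P. (1984) Decay rates for inverses of band matrices. *Math. Comp.* 43: 491–499.

[DV75] Donsker M. and Varadhan S. (1975) On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Nat. Acad. Sci. USA* 72: 780–783.

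[JLL15] Jia Z., Lin W.-W., and Liu C.-S. (2015) A positivity preserving inexact Noda iteration for computing the smallest eigenpair of a large irreducible M-matrix. *Numer. Math.* 130. arXiv:1309.3926.

[Kas88] Kaschiev M. (1988) An iterative method for minimization of the Rayleigh-Ritz functional. In *Computational Processes and Systems, No. 6* (Russian), pages 160–170. Nauka, Moscow.

[KN03] Knyazev A. and Neymeyr K. (2003) A geometric theory for preconditioned inverse iteration III. *Linear Algebra Appl.* 358: 95–114.

[KW92] Kuczyński J. and Woźniakowski H. (1992) Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13: 1094–1122.

[LLW19] Li Y., Lu J., and Wang Z. (2019) Coordinate-wise descent methods for leading eigenvalue problem. arXiv:1806.05647.

[Lui96] Lui S. (1996) On two Schwarz alternating methods for the symmetric eigenvalue problem (preprint). Hong Kong Univ. of Science and Tech.

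[Mal92] Malyasov S. (1992) On the analog of Schwartz method for spectral problems. In *Numerical Methods and Mathematical Modeling* (Russian), pages 70–79. Moscow.

[Ren62] Rényi A. (1962) Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8: 7–13.

[SY21] Sun R. and Ye Y. (2021) Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185: 487–520.

[XZ02] Xu J. and Zikatanov L. (2002) The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15: 573–597.
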